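\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Irregular LQ Control by Output Feedback:\\ Solvability, Separation and Control Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats finite-horizon output feedback linear quadratic (LQ) control with positive semi-definite weights, a Gaussian initial state and nondegenerate measurement noise. The control weight may have any rank, and the terminal cost may charge the state, its mean, or both. For bounded measurable coefficients, we characterize solvability at a prescribed initial law. Whenever the problem is solvable, the optimal control of least energy is linear in the Kalman estimate and its mean, with gains independent of the filter. For constant coefficients, and for analytic coefficients on any interval avoiding a discrete set of times, the criterion and an optimal controller are obtained explicitly from two standard Riccati equations and the Kalman gain. For these systems we also prove a trichotomy: the least energy needed to come within $\delta$ of the infimum is bounded, or of order $\log(1/\delta)$, or of order $\delta^{-\kappa}$ with $\kappa$ rational and $0<\kappa\le 2n-1$, where $n$ is the state dimension. The results extend and correct a theorem of Xu and Zhang.
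\end{abstract}

\section{Introduction}\label{s1}

With a positive definite control weight, the output feedback LQ problem is solved by one Riccati equation for the regulator and one for the filter. With a singular weight, an optimal control need not exist, and the first task is to decide when it does.

For deterministic systems this question has a long history. State transformations and geometric methods reduce a singular problem to a regular one of lower order \cite{CA,HS,WKS}, and cheap control methods study it as a limit of regular problems \cite{JO,SS}. Guerra and Sarychev \cite{GS} measured the singularity of a problem by the growth of the norms of nearly optimal controls, and computed the growth exponents for deterministic time-invariant LQ problems. Zhang and Xu \cite{ZX1,ZX2} treated the irregular case, in which the range condition of the generalized Riccati equation fails, by a second Riccati equation and a terminal constraint.

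For stochastic systems, an early study is \cite{Ho}. The stationary infinite-horizon problem has a geometric solution \cite{St}, in which no terminal cost appears. On a finite horizon, Sun, Li and Yong \cite{SLY} showed that solvability is equivalent to boundedness of the minimizers of regularized problems. Feedback representations were then derived under solvability at \emph{all} initial pairs \cite{WSY}, also with mean-field terms \cite{SW} and partial information \cite{LWXZ}. Riccati equations with compensating measures have recently been used to describe the value of degenerate problems \cite{ZYM}. The works \cite{SLY,WSY,SW,LWXZ} allow multiplicative noise, which we do not consider, but their perturbation criterion leaves a singular limit to be evaluated. For scalar states, the reachability of a random terminal target is governed by a weighted integrability condition \cite{BV}.

Our starting point is the paper of Xu and Zhang \cite{XZ} on irregular output feedback control. They observed that additive noise can destroy solvability, replaced the terminal cost by one that charges only $Ex(T)$, and stated a solvability condition and a separation principle for that cost.

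A scalar example shows what a theory covering both terminal costs has to explain. Let
\[
dx=u\,dt+dw,\qquad dy=x\,dt+dv,\qquad x(0)\sim N(0,1),
\]
so that the Kalman gain equals $1$. The cost $[Ex(T)]^2$ is minimized by $u=0$. The costs $E[x^2(T)]$ and $E\int_0^Tx^2dt$ have no square integrable minimizer, but they fail in different ways. Adding $\ep E\int_0^Tu^2dt$ raises their infima by
\[
\int_0^T\frac{\ep\,d\tau}{\ep+\tau}\asymp\ep\log\frac1\ep
\qquad\text{and}\qquad
\int_0^T\sqrt\ep\tanh\frac{\tau}{\sqrt\ep}\,d\tau\asymp\sqrt\ep ,
\]
respectively. Accuracy $\delta$ then takes energy of order $\log(1/\delta)$ in the first case and $1/\delta$ in the second.

We obtain the following results, for semi-definite weights, a Gaussian initial state and nondegenerate measurement noise.
\begin{itemize}
\item For bounded measurable coefficients, Theorem \ref{t1} gives a solvability criterion and a separation principle. The criterion is a short consequence of the perturbation method of \cite{SLY}. The separation principle requires solvability only at the given initial law.
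\item For constant coefficients, and for analytic coefficients away from a discrete set of times, Theorem \ref{t2} gives an explicit necessary and sufficient condition with no singular limit in it, together with an optimal controller.
\item For the same systems, Theorem \ref{t3} proves that bounded, logarithmic and rational power growth of the energy are the only possibilities, and characterizes each of them.
\item For constant coefficients, Theorem \ref{t4} shows that the problem is solvable either for all horizons or for a locally finite set of horizons. This set can be infinite.
\end{itemize}
The cost of \cite{XZ} is a special case. Remark \ref{r3} shows that the condition and the controller in \cite[Theorem 2]{XZ} both need correction.

Section \ref{s2} states the problem. Section \ref{s3} develops the deterministic tools, Section \ref{s4} proves the main results, and Section \ref{s5} concludes.

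\emph{Notation.} A prime denotes transposition, $M^\dag$ is the Moore--Penrose inverse, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2$ norm, including expectation for processes. We call $\|u\|^2$ the energy of $u$. We write $f\lesssim g$ if $f\le cg$ with $c$ depending only on the problem data, and $f\asymp g$ if also $g\lesssim f$. The same symbols are used for symmetric matrices. A quadratic function of a state is applied to a matrix by summing over its columns. Analytic on a closed interval means analytic in a neighborhood of it. Matrix blocks may be empty.

\section{Problem Formulation}\label{s2}

Consider on $[0,T]$ the system
\begin{align}
dx&=[A(t)x+B(t)u]dt+D(t)dw,& x(0)&\sim N(\mu,\Sigma_0),\label{sys}\\
dy&=C(t)x\,dt+G(t)dv,& y(0)&=0,\label{obs}
\end{align}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $x(0)$ and the standard Brownian motions $w,v$ are independent. The cost is
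\begin{equation}\label{cost}
J(u)=E\int_0^T(x'Qx+u'Ru)dt+E[x'(T)Hx(T)]+[Ex(T)]'H_1[Ex(T)].
\end{equation}
Throughout, the coefficients are deterministic, bounded and measurable, $GG'$ is uniformly positive definite, and $Q(t),R(t),H,H_1\ge0$. The classical cost has $H_1=0$, and the cost of \cite{XZ} has $H=0$. We put $\bar H=H+H_1$.

Let $\mathcal Y_t$ be the augmented filtration of the output obtained with $u=0$, and let $\mathcal U$ be the Hilbert space of $\mathcal Y_t$-progressively measurable controls of finite energy. This is a standard way to keep the information independent of the control \cite{GL}. By Lemma \ref{l6}, every controller constructed below is also adapted to the output that it produces. Our theorems are therefore unchanged if this is required in addition.

\textbf{Problem (Output Feedback LQ):} Given $(\mu,\Sigma_0)$, find $u\in\mathcal U$ attaining $J^*=\inf_{\mathcal U}J$. The problem is called \emph{solvable} if such a $u$ exists.

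By the Kalman--Bucy theorem \cite{LS} and linearity, for $u\in\mathcal U$ the estimate $\hat x(t)=E[x(t)|\mathcal Y_t]$ satisfies
\begin{equation}\label{filter}
d\hat x=(A\hat x+Bu)dt+L\,d\nu,\qquad \hat x(0)=\mu .
\end{equation}
Here $d\nu=(GG')^{-1/2}(dy-C\hat x\,dt)$ defines a standard $\mathcal Y_t$-Brownian motion that does not depend on $u$, and
\[
L=\Sigma C'(GG')^{-1/2},\qquad \dot\Sigma=A\Sigma+\Sigma A'+DD'-LL',\qquad\Sigma(0)=\Sigma_0 .
\]
The error $x-\hat x$ has covariance $\Sigma$ and is orthogonal to $\hat x$.

For the deterministic system $\dot x=Ax+Bu$ started from the state $x$ at time $s$, let
\[
J_d(s,x;u)=\int_s^T(x'Qx+u'Ru)dt+x'(T)Hx(T),\qquad u\in L^2(s,T).
\]
A bar on $J_d$, or on any object derived from it, means that $H$ is replaced by $\bar H$. Write $\bar x=Ex$, $\bar u=Eu$, $\check x=\hat x-\bar x$ and $\check u=u-\bar u$. Orthogonality gives
\begin{equation}\label{split}
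J(u)=c_0+\bar J_d(0,\mu;\bar u)+E\Big[\int_0^T(\check x'Q\check x+\check u'R\check u)dt+\check x'(T)H\check x(T)\Big],
\end{equation}
where $c_0=\int_0^T\tr(Q\Sigma)dt+\tr(H\Sigma(T))$. The problem is thus equivalent to the following one.

\textbf{Problem (LQG):} Minimize (\ref{split}) over $\mathcal U$ subject to (\ref{filter}).

\section{Preliminaries on the Deterministic Irregular Problem}\label{s3}

We begin with a standard fact on Tikhonov regularization, which also underlies \cite{SLY} and \cite[Theorem 3.1]{SW}.

\begin{lemma}\label{l1}
Let $f\ge0$ be continuous and convex on a Hilbert space, with infimum $f^*$. Let $u_\ep$ minimize $f(u)+\ep\|u\|^2$, with minimum $f^*_\ep$. Then $f_\ep^*\downarrow f^*$ as $\ep\downarrow0$. The quotient $(f^*_\ep-f^*)/\ep$ is at least $\|u_\ep\|^2$ and increases as $\ep\downarrow0$. Its limit is finite if and only if $f$ has a minimizer. In that case the limit is $\|u^*\|^2$ and $u_\ep\to u^*$, where $u^*$ is the minimizer of least norm.
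\end{lemma}
\emph{Proof.} The first claim follows by exchanging two infima. The quotient equals $\min_u\{(f(u)-f^*)/\ep+\|u\|^2\}$. Hence it is monotone, at least $\|u_\ep\|^2$, and at most $\|u\|^2$ for any minimizer $u$ of $f$. If it is bounded, then $u_\ep$ is bounded and $f(u_\ep)\to f^*$. Every weak cluster point then minimizes $f$ and has norm at most $\|u^*\|$, so it equals $u^*$. Since $\|u_\ep\|\le\|u^*\|$, the convergence is strong. \hfill$\blacksquare$

For $\ep>0$ let
\[
0=\dot P_\ep+A'P_\ep+P_\ep A+Q-P_\ep B(R+\ep I)^{-1}B'P_\ep,\qquad P_\ep(T)=H .
\]
The minimum of $J_d(s,x;u)+\ep\|u\|^2$ is $x'P_\ep(s)x$, attained by the feedback gain $K_\ep=-(R+\ep I)^{-1}B'P_\ep$. Define
\begin{equation}\label{VW}
V(s)=\lim_{\ep\downarrow0}P_\ep(s),\qquad W(s,x)=\lim_{\ep\downarrow0}\frac{x'[P_\ep(s)-V(s)]x}{\ep}\in[0,\infty].
\end{equation}
By Lemma \ref{l1}, $W(s,x)$ is the least energy of an optimal control from $(s,x)$, and is infinite if there is none. The optimal control of least energy and its trajectory will be called a \emph{minimal pair}. The next lemma produces one gain for all minimal pairs, without any convergence of $K_\ep$.

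\begin{lemma}\label{l2}
There is a measurable $K:[0,T]\to\mathbb R^{m\times n}$, depending only on $(A,B,Q,R,H)$, such that every minimal pair, with any initial time $s<T$, satisfies $u(t)=K(t)x(t)$ for a.e. $t\in[s,T]$.
\end{lemma}
\emph{Proof.} Minimizing $J_d(s,x;\cdot)$ is a linear least squares problem. Its least norm solution is the solution of the normal equation that is orthogonal to a kernel independent of $x$. Hence the minimal pairs starting at time $s$ form a linear space, and $x(s)=0$ forces $u=0$. Moreover, the restriction of a minimal pair to $[t,T]$, $s\le t<T$, is minimal. Otherwise, replacing its tail would lower the cost, or lower the energy at equal cost.

Extend each minimal pair by zero before its initial time. Since $L^2(0,T)$ is separable, there is a sequence of minimal pairs $(x_k,u_k)$, with initial times $s_k$, that is dense among all of them. Let $t\in(0,T)\setminus\{s_k\}$ be a Lebesgue point of every $u_k$, and suppose that a finite sum $\sum c_kx_k(t)$ is zero. The terms with $s_k>t$ vanish near $t$. The sum of the other terms, restricted to $[t,T]$, is a minimal pair starting from zero, so its control vanishes a.e. on $[t,T]$. Since $t$ is a Lebesgue point, $\sum c_ku_k(t)=0$.

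Thus $x_k(t)\mapsto u_k(t)$ defines a linear map on the span of the $x_k(t)$. Extend it by zero on the orthogonal complement and call it $K(t)$. It equals $[u_1(t)\cdots u_k(t)][x_1(t)\cdots x_k(t)]^\dag$ for all large $k$, so it is measurable in $t$. Put $K=0$ at the remaining times. Any minimal pair is an a.e. limit of pairs from the sequence, and therefore satisfies $u=Kx$ a.e. \hfill$\blacksquare$

For explicit results we use a normal form. The plant $(A,B,Q,R)$ is called \emph{uniform} on $[0,T]$ if it is analytic there and can be brought to the following form by an invertible change of state, an invertible change of input and a state feedback, all linear and analytic on $[0,T]$.

The state consists of a vector $a$ and $m$ chains of scalars $\xi_{ij}$, $0\le j<r_i$, of lengths $r_i\ge0$. The new inputs are $\xi_{1r_1},\dots,\xi_{mr_m}$. For some $\cS\subseteq\{1,\dots,m\}$ and $e=(\xi_{i0})_{i\in\cS}$,
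\begin{gather}
\dot a=A_aa+B_ae,\qquad \dot\xi_{ij}=\xi_{i,j+1}+A_{ij}a+B_{ij}e\quad(0\le j<r_i),\label{nf}\\
x'Qx+u'Ru=a'Q_aa+2e'S_aa+e'R_ae,\qquad R_a(t)>0 .\label{nfc}
\end{gather}
The chains with $i\notin\cS$ are called \emph{free}.

For constant matrices, this is a weak version of Morse's canonical form \cite{Mo}; see also \cite{SS}. We give a construction that covers analytic coefficients as well.

\begin{lemma}\label{l3}
Every constant plant is uniform, with constant transformations. A plant that is analytic on an open interval is uniform on every compact subinterval avoiding a certain locally finite set of times.
\end{lemma}
\emph{Proof.} Let $\mathbb F$ be $\mathbb R$ in the first case and the field of real meromorphic functions on the interval in the second. Put $\mathcal Q=\diag(Q,R)$ and $\partial=d/dt$. Consider operators $c=\sum_{j=0}^rc_j\partial^j$ with $c_j=(b_j,f_j)\in\mathbb F^n\times\mathbb F^m$. Call $c$ a chain of length $r$, with residuals $(\beta,\zeta)$, if for every smooth scalar $\phi$ the pair $(x,u)=c\phi$ satisfies $Ax+Bu-\dot x=\beta\phi$ and $\mathcal Q\,c\phi=\zeta\phi$. Equivalently,
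\[
b_r=0,\qquad b_{j-1}=Ab_j+Bf_j-\dot b_j,\quad \mathcal Qc_j=0\quad(1\le j\le r),
\]
and $\beta=Ab_0+Bf_0-\dot b_0$, $\zeta=\mathcal Qc_0$. Sums of chains are chains, and so are the following:
\begin{itemize}
\item the multiple $\phi\mapsto c(\lambda\phi)$, $\lambda\in\mathbb F$, of length $r$ and with residuals $(\lambda\beta,\lambda\zeta)$;
\item the truncation $\sum_{l>j}c_l\partial^{l-j-1}$, $0\le j<r$, of length $r-j-1$ and with residuals $(b_j,0)$;
\item if $\zeta=0$, the extension $c\partial+(\beta,0)$, of length $r+1$.
\end{itemize}

We maintain $m$ chains such that (I) the top vectors $f_{ir_i}$ form a basis of $\mathbb F^m$, and (II) the vectors $b_{ij}$, $j<r_i$, are independent. Start with $m$ unmarked chains of length zero given by the unit inputs. At each step take an unmarked chain $i$ of least length $r$, and proceed as follows.
\begin{enumerate}
\item If $\zeta_i$ is not in the span of the $\zeta_k$, $k\in\cS$, mark the chain by putting $i$ in $\cS$, and end the step. Otherwise subtract multiples of the chains in $\cS$ to make $\zeta_i=0$.
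\item If now $\beta_i$ is not in the span of all the $b_{kj}$, extend the chain. Otherwise subtract multiples of truncations to make $\beta_i=0$, and mark the chain as free.
\end{enumerate}
The least unmarked length never decreases. So marked chains have length at most $r$, all chains have length at most $r+1$, and everything subtracted has length at most $r$. A subtraction changes $f_{ir}$ by a combination of the other top vectors. It changes $b_{il}$ by a combination of vectors of other chains and of the $b_{il'}$ with $l'>l$. Hence (I) and (II) persist. Each step marks a chain or increases $\sum r_i\le n$, so the procedure stops with all chains marked.

Complete the $b_{ij}$ to a basis by the columns of a matrix $N$, and set
\[
(x,u)=(Na,0)+\sum_i\sum_{j\le r_i}c_{ij}\xi_{ij}.
\]
By (I), (II) and $b_{ir_i}=0$, this is a transformation of the required type. The state equation becomes
\[
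N\dot a+\sum_i\sum_{j<r_i}b_{ij}(\dot\xi_{ij}-\xi_{i,j+1})=(AN-\dot N)a+\sum_{i\in\cS}\beta_i\xi_{i0},
\]
which is (\ref{nf}). Modulo $\ker\mathcal Q$ we have $(x,u)=(Na,0)+\sum_{i\in\cS}c_{i0}\xi_{i0}$, and the vectors $\mathcal Qc_{i0}$, $i\in\cS$, are independent. This gives (\ref{nfc}). The times to be avoided are the poles and zeros of finitely many nonzero elements of $\mathbb F$. \hfill$\blacksquare$

For the rest of this section the plant is uniform. By a Schur complement, the terminal cost can be written as
\[
x'Hx=a'H_aa+|\Gamma_aa+\Gamma_\xi\xi|^2,
\]
where $H_a\ge0$ and $\Gamma_\xi$ has full row rank $p\ge0$. Since the form (\ref{nfc}) is nonnegative, the standard Riccati equation
\begin{equation}\label{ric}
0=\dot\Pi+A_a'\Pi+\Pi A_a+Q_a-F'R_aF,\qquad F=-R_a^{-1}(B_a'\Pi+S_a),\qquad\Pi(T)=H_a,
\end{equation}
has an analytic solution on $[0,T]$. Put $A_F=A_a+B_aF$. Let $F_{i0}$ be the row of $F$ with index $i$ if $i\in\cS$, and zero otherwise. Define
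\[
F_{i,j+1}=\dot F_{ij}+F_{ij}A_F-A_{ij}-B_{ij}F\quad(j<r_i),\qquad \eta_{ij}=\xi_{ij}-F_{ij}a\quad(j\le r_i).
\]
Take $\chi=(a,(\eta_{ij})_{j<r_i})$ as the state and $\omega=(\eta_{ir_i})_i$ as the input. Then
\[
\chi=\Theta(t)x,\qquad u=K_0(t)x+\Xi(t)\omega,
\]
with analytic matrices, of which $\Theta$ and $\Xi$ are invertible. With $d=e-Fa=(\eta_{i0})_{i\in\cS}$, substitution in (\ref{nf}) gives $\dot a=A_Fa+B_ad$ and $\dot\eta_{ij}=\eta_{i,j+1}+(B_{ij}-F_{ij}B_a)d$. We write this as
\begin{equation}\label{chi}
\dot\chi=A_0(t)\chi+B_0\omega+D_0(t)d,
\end{equation}
where $(A_0,B_0)$ consists of the uncontrolled block $A_F$ and of decoupled chains of integrators. Write $\Gamma\chi$ for $\Gamma_aa+\Gamma_\xi\xi$ at time $T$. Completing the square yields
\begin{equation}\label{sq}
J_d(s,x;u)=a'(s)\Pi(s)a(s)+\int_s^Td'R_ad\,dt+|\Gamma\chi(T)|^2 .
\end{equation}

Let $\gamma_{ij}$ be the column of $\Gamma$ that multiplies $\eta_{ij}$, and call $k_{ij}=r_i-j$ its \emph{depth}. These are the columns of $\Gamma_\xi$, so they span $\mathbb R^p$. With $\Psi$ the transition matrix of $A_0$, define
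\begin{gather}
M(s)x=(\eta_{ij})_{i\in\cS,\,j<r_i},\qquad \Lambda(s)=\Gamma\Psi(T,s)\Theta(s),\label{ML}\\
\cN_k=\operatorname{span}\{\gamma_{ij}:\ i\notin\cS,\ k_{ij}\le k\},\qquad k\ge0.\label{flag}
\end{gather}
Thus $\cN_0=\{0\}$, and $\cN_k=\cN_n$ for $k\ge n$.

Let $Y(t)$ be $\Gamma\Psi(T,t)B_0$ with the columns $i\in\cS$ replaced by zero. Its column $i\notin\cS$ is $\sum_j\gamma_{ij}(T-t)^{k_{ij}-1}/(k_{ij}-1)!$. By scaling, as in \cite{Se}, the Gramian satisfies
\begin{equation}\label{gram}
\cW(s):=\int_s^TYY'dt\asymp\sum_{i\notin\cS}\sum_{j<r_i}(T-s)^{2k_{ij}-1}\gamma_{ij}\gamma_{ij}' .
\end{equation}
Its range is $\cN_n$ for every $s<T$. Hence the gain
\begin{equation}\label{gain}
K^\circ=K_0-\Xi\,Y'\cW^\dag\Lambda
\end{equation}
is analytic on $[0,T)$. The use of a Riccati equation followed by a terminal steering problem is in the spirit of the two-layer approach of \cite{ZX1}.

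\begin{lemma}\label{l4}
Let $s<T$, $M(s)x=0$ and $\lambda:=\Lambda(s)x\in\cN_n$. Then the feedback gain $K^\circ$ generates an optimal control $u$ from $(s,x)$, and $\|u\|^2\lesssim|x|^2+\lambda'\cW^\dag(s)\lambda$.
\end{lemma}
\emph{Proof.} Apply $\omega(t)=-Y'(t)\cW^\dag(s)\lambda$, whose energy is $\lambda'\cW^\dag(s)\lambda$. The chains in $\cS$ have zero initial state and zero input, so $d=0$. Then $\frac{d}{dt}[\Lambda(t)x(t)]=Y\omega$, which gives $\Lambda(t)x(t)=\cW(t)\cW^\dag(s)\lambda$. At $t=T$ this says $\Gamma\chi(T)=0$, so the control is optimal by (\ref{sq}). Since $\Range Y(t)\subseteq\cN_n$, we also have $\omega(t)=-Y'(t)\cW^\dag(t)\Lambda(t)x(t)$ for $t<T$. The bound on $u$ follows from Gronwall's inequality. \hfill$\blacksquare$

Noise restarts the deterministic problem at every time, including times close to $T$. We therefore need an estimate of $P_\ep-V$ that is uniform in the remaining time $\tau=T-s$.

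For $r_i\ge1$, call chain $i$ \emph{saturated} if $i\in\cS$ and $\tau>\ep^{1/(2r_i)}$. Put $\sigma_i=\ep^{1/(2r_i)}$ for saturated chains and $\sigma_i=\tau$ for all others. Let
\[
g_{ij}=\ep^{-1}\sigma_i^{2k_{ij}-1},\qquad \cG=I+\sum_i\sum_{j<r_i}g_{ij}\gamma_{ij}\gamma_{ij}' .
\]
Given $x$, let $(a,\eta)=\Theta(s)x$. Let $\chi^\flat$ be this vector with the saturated chains replaced by zero, and put
\begin{equation}\label{Phi}
\lambda=\Gamma\Psi(T,s)\chi^\flat,\qquad
\Phi_\ep(\tau,x)=\sum_{i\in\cS}\sum_{j<r_i}\sigma_i^{2j+1}\eta_{ij}^2+\lambda'\cG^{-1}\lambda .
\end{equation}

\begin{lemma}\label{l5}
For $s<T$ we have $x'V(s)x=a'\Pi(s)a$. Uniformly in $x$, $0\le s<T$ and $0<\ep\le1$,
\[
x'[P_\ep(s)-V(s)]x+\ep|x|^2\asymp\Phi_\ep(T-s,x)+\ep|x|^2 .
\]
\end{lemma}
\emph{Proof.} By (\ref{sq}), $x'P_\ep(s)x-a'\Pi(s)a$ is comparable to the infimum of $\|d\|^2+|\Gamma\chi(T)|^2+\ep\|u\|^2$. The correspondence $u\leftrightarrow\omega$ is a bijection of $L^2(s,T)$, and Gronwall's inequality gives $\|u\|^2+|x|^2\asymp\|\omega\|^2+|x|^2$. So we may replace $u$ by $\omega$.

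Next we remove the term $D_0d$. Let $(\chi^0,d^0)$ be obtained from (\ref{chi}) with $D_0=0$ and with the same initial state and input $\omega$. For $\Delta=\chi-\chi^0$ we have $d-d^0=C_0\Delta$ with a constant matrix $C_0$, and
\[
\dot\Delta=A_0\Delta+D_0d=(A_0+D_0C_0)\Delta+D_0d^0,\qquad\Delta(s)=0 .
\]
Thus $\sup|\Delta|\lesssim\min(\|d\|,\|d^0\|)$, and therefore
\[
\|d\|^2+|\Gamma\chi(T)|^2\asymp\|d^0\|^2+|\Gamma\chi^0(T)|^2 .
\]

The chains are now coupled only through the terminal term. For a chain of length zero the best input is zero. A chain of length $r=r_i\ge1$ is a function $\phi$ in the Sobolev space $H^r(0,\tau)$ with $\phi^{(j)}(0)=\eta_{ij}$ for $j<r$. Its running cost is $\ep\|\phi^{(r)}\|^2$, plus $\|\phi\|^2$ if $i\in\cS$. Let $z_{ij}$ be $\phi^{(j)}(\tau)$ minus the corresponding entry of $\Psi(T,s)\chi^\flat$. We minimize the running cost for given $z_{ij}$ in three cases.
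\begin{itemize}
\item \emph{Free chain.} Rescaling to $[0,1]$ shows that the minimum is comparable to $\ep\sum_j\tau^{2j+1-2r}z_{ij}^2=\sum_jz_{ij}^2/g_{ij}$.
\item \emph{Unsaturated chain in $\cS$.} For $\psi(t)=\phi(\tau t)$ the cost is $\tau(\|\psi\|^2+\ep\tau^{-2r}\|\psi^{(r)}\|^2)$, with $\ep\tau^{-2r}\ge1$. By Taylor's formula, replacing $\|\psi\|^2$ by $\sum_{j<r}\psi^{(j)}(0)^2$ changes this by bounded factors. The previous case then gives $\sum_j(\tau^{2j+1}\eta_{ij}^2+z_{ij}^2/g_{ij})$.
\item \emph{Saturated chain.} For $\psi(t)=\phi(\sigma_it)$ the cost is $\sigma_i(\|\psi\|^2+\|\psi^{(r)}\|^2)$ on an interval of length greater than $1$, and $z_{ij}=\phi^{(j)}(\tau)$. The trace inequality on the first and last unit subintervals bounds the cost below by a constant times $\sum_j\sigma_i^{2j+1}(\eta_{ij}^2+z_{ij}^2)$. Taylor polynomials cut off within distance $1/2$ of the two ends give a matching upper bound. Here $\sigma_i^{2j+1}=1/g_{ij}$.
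\end{itemize}
Finally,
\begin{equation}\label{var}
\min_z\Big\{\sum z_{ij}^2/g_{ij}+\Big|\lambda+\sum\gamma_{ij}z_{ij}\Big|^2\Big\}=\lambda'\cG^{-1}\lambda .
\end{equation}
This proves the estimate with $a'\Pi(s)a$ in place of $x'V(s)x$. For fixed $\tau>0$ and $\ep\downarrow0$, every $g_{ij}$ tends to infinity and $\sigma_i\to0$ for $i\in\cS$. As the $\gamma_{ij}$ span $\mathbb R^p$, we get $\Phi_\ep\to0$. Hence $x'V(s)x=a'\Pi(s)a$. \hfill$\blacksquare$

\section{Solution to Problem (LQG)}\label{s4}

We first treat measurable coefficients, and then turn to uniform plants. All our controllers have the form
\begin{equation}\label{ker}
u(t)=\bar u(t)+\int_0^tU(t,s)\,d\nu(s),
\end{equation}
where $\bar u$ and $U$ are deterministic and square integrable.

\begin{lemma}\label{l6}
For the control (\ref{ker}), let $X(\cdot,s)$ be the deterministic trajectory from $(s,L(s))$ under $U(\cdot,s)$. Then $\check x(t)=\int_0^tX(t,s)d\nu(s)$ and
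\begin{equation}\label{kercost}
J(u)=c_0+\bar J_d(0,\mu;\bar u)+\int_0^TJ_d\big(s,L(s);U(\cdot,s)\big)ds .
\end{equation}
Moreover, $u$ is adapted to the output $y$ that it produces.
\end{lemma}
\emph{Proof.} The formula for $\check x$ follows from variation of constants and the stochastic Fubini theorem. Then (\ref{kercost}) follows from (\ref{split}) and the It\^o isometry.

Put $d\tilde y=(GG')^{-1/2}(dy-C\bar x\,dt)$ and $k(t,s)=(GG')^{-1/2}(t)C(t)X(t,s)$. Then $d\tilde y=d\nu+z\,dt$ with $z(t)=\int_0^tk(t,s)d\nu(s)$, so that
\[
z(t)+\int_0^tk(t,s)z(s)ds=\int_0^tk(t,s)d\tilde y(s).
\]
This Volterra equation has a square integrable kernel and is solved causally by its Neumann series. Hence $z$, $\nu$ and $u$ are adapted to $y$. \hfill$\blacksquare$

Let $J_\ep^*=\min_{\mathcal U}\{J(u)+\ep\|u\|^2\}$ and $\rho(\ep)=J_\ep^*-J^*$.

\begin{theorem}\label{t1}
Under the assumptions of Section \ref{s2},
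\[
J^*=c_0+\mu'\bar V(0)\mu+\int_0^T\tr(L'VL)dt ,
\]
and Problem (LQG) is solvable if and only if
\begin{equation}\label{crit}
\bar W(0,\mu)+\int_0^TW(s,L(s))\,ds<\infty .
\end{equation}
In this case the left side of (\ref{crit}) is the least energy of an optimal control. The optimal control of least energy has the form (\ref{ker}) and satisfies
\begin{equation}\label{sep}
u(t)=\bar K(t)\bar x(t)+K(t)[\hat x(t)-\bar x(t)]\qquad\text{a.s., for a.e. }t .
\end{equation}
Here $K$ and $\bar K$ are the gains of Lemma \ref{l2}, which do not depend on $C,D,G,\mu,\Sigma_0$.
\end{theorem}
\emph{Proof.} Add $\ep\|u\|^2=\ep\|\bar u\|^2+\ep\|\check u\|^2$ to (\ref{split}). Completing squares in the mean and in the fluctuation shows that the minimizer and the minimum are
\begin{equation}\label{ueps}
u_\ep=\bar K_\ep\bar x+K_\ep\check x,\qquad J_\ep^*=c_0+\mu'\bar P_\ep(0)\mu+\int_0^T\tr(L'P_\ep L)dt .
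\end{equation}
Lemma \ref{l1} and dominated convergence give the formula for $J^*$. Hence
\begin{equation}\label{rho}
\rho(\ep)=\mu'[\bar P_\ep(0)-\bar V(0)]\mu+\int_0^T\tr\big(L'(P_\ep-V)L\big)dt .
\end{equation}
By monotone convergence, $\rho(\ep)/\ep$ tends to the left side of (\ref{crit}). Lemma \ref{l1} now gives the criterion and the least energy.

Assume (\ref{crit}). The control $u_\ep$ has the form (\ref{ker}), where $\bar u_\ep$ and $U_\ep(\cdot,s)$ minimize the regularized costs $\bar J_d$ from $(0,\mu)$ and $J_d$ from $(s,L(s))$. By Lemma \ref{l1}, $\bar u_\ep$ and almost every $U_\ep(\cdot,s)$ converge in $L^2$ to the controls of minimal pairs, and $\|U_\ep(\cdot,s)\|^2\le W(s,L(s))$. By dominated convergence, $U_\ep$ converges in $L^2(dt\,ds)$ to a kernel $U$ with these limits as its sections. So the optimal control of least energy, which is $\lim u_\ep$, has the form (\ref{ker}). Lemma \ref{l2} gives $\bar u=\bar K\bar x$ and $U(t,s)=K(t)X(t,s)$ for a.e. $(t,s)$. Integrating against $d\nu(s)$ and using Lemma \ref{l6} proves (\ref{sep}). \hfill$\blacksquare$

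\begin{remark}\label{r1}
For measurable data, $K$ need not be locally integrable on $[0,T)$. In the first example of Remark \ref{r3}, $K(t)=-1/(1-t)$ for $t<1$, while $T=2$. Thus (\ref{sep}) is an identity along the optimal process, and (\ref{ker}) implements the control. Uniqueness for the closed-loop equation is claimed only in Theorem \ref{t2}.
\end{remark}

We now make the criterion explicit under the following assumption.

\textbf{Assumption (A):} The plant is uniform on $[0,T]$, and $C,D,G$ are analytic on $[0,T]$.

By Lemma \ref{l3}, (A) holds for every system with constant coefficients. Under (A) the gain $L$ is analytic. Define $\ell$ and its Taylor coefficients at $\tau=0$ by
\[
\ell(\tau)=\Lambda(T-\tau)L(T-\tau),\qquad \ell_j=\ell^{(j)}(0)/j! .
\]
With the notation (\ref{ML}) and (\ref{flag}), consider the conditions
\begin{itemize}
\item[(a)] $\bar M(0)\mu=0$ and $\bar\Lambda(0)\mu\in\bar\cN_n$;
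\item[(b)] $M(t)L(t)=0$ for all $t\in[0,T]$;
\item[(c)] $\Range\ell_j\subseteq\cN_j$ for all $j\ge0$;
\item[(c$'$)] $\Range\ell_j\subseteq\cN_{j+1}$ for all $j\ge0$.
\end{itemize}
Condition (a) concerns the mean. Condition (b) says that an innovation never calls for an immediate impulse. Condition (c) says that the terminal effect of late innovations vanishes fast enough for the free inputs to cancel it. Condition (c$'$) is weaker by one order.

\begin{lemma}\label{l7}
Under (A), as $\ep\downarrow0$,
\[
\rho(\ep)+\ep\asymp
\begin{cases}
\ep,&\text{if (a), (b), (c) hold},\\
\ep\log(1/\ep),&\text{if (a), (b), (c$'$) hold and (c) fails},\\
\ep^\alpha,&\text{otherwise},
\end{cases}
\]
where $\alpha$ is rational and $1/(2n)\le\alpha<1$.
\end{lemma}
\emph{Proof.} By (\ref{rho}) and Lemma \ref{l5},
\begin{equation}\label{rho2}
\rho(\ep)+\ep\asymp\ep+\bar\Phi_\ep(T,\mu)+\int_0^T\Phi_\ep\big(\tau,L(T-\tau)\big)d\tau .
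\end{equation}
The integrand is bounded uniformly in $\ep$ and $\tau$. For $\tau\ge\ep^{1/(2n)}$, every $g_{ij}$ is at least $\ep^{-1/(2n)}$, and $\sigma_i\le\ep^{1/(2n)}$ for $i\in\cS$. Since the $\gamma_{ij}$ span $\mathbb R^p$, it follows that
\begin{equation}\label{up}
\rho(\ep)+\ep\lesssim\ep^{1/(2n)}.
\end{equation}

\emph{Step 1: the possible orders.} Regard $\cG$ as a sum $\sum g\gamma\gamma'$ over a fixed list of vectors, namely the $\gamma_{ij}$ with weights $g_{ij}$ and the unit vectors with weight $1$. For $\tau=\ep^\theta$, $\theta\ge0$, each weight is $\ep^{f(\theta)}$, where $f$ is continuous and piecewise affine with rational coefficients. So there are rationals $0<\theta_1<\dots<\theta_q$ such that the set of saturated chains and the order of the weights are fixed inside each of the intervals
\[
I_0=(\ep^{\theta_1},T],\qquad(\ep^{\theta_{l+1}},\ep^{\theta_l})\quad(1\le l<q),\qquad(0,\ep^{\theta_q}).
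\]
If $T>1$, the order on $[1,T]$ holds up to constant factors, which is enough for what follows.

On each interval, run through the list in decreasing order of weight and keep a vector if it is independent of those already kept. This gives a basis of $\mathbb R^p$ that does not depend on $\ep$ or $\tau$. Each rejected vector is a fixed combination of kept vectors of at least its weight. By the Cauchy--Schwarz inequality, $\cG\asymp\sum_{\rm kept}g\gamma\gamma'$. Therefore
\begin{equation}\label{greedy}
\lambda'\cG^{-1}\lambda\asymp\sum_{\rm kept}|\lambda_\gamma|^2/g ,
\end{equation}
where $\lambda_\gamma$ are the coordinates of $\lambda$ in this basis.

On each interval, the integrand in (\ref{rho2}) is thus comparable to a finite sum of terms
\[
h(\tau)\tau^{2j+1},\qquad h(\tau)\ep^{\vartheta},\qquad h(\tau)\,\ep\,\tau^{1-2k}.
\]
Here $j\ge0$ and $k\ge1$ are integers, $\vartheta$ is rational, and $h\ge0$ is analytic on $[0,T]$ and independent of $\ep$. Each nonzero $h$ is comparable near $0$ to a nonnegative even power of $\tau$. The integral of a nonzero term over its interval is therefore comparable to a rational power of $\ep$, unless its total power of $\tau$ is $-1$. This can happen only for the third type, and then gives $\ep\log(1/\ep)$. By (\ref{greedy}) at $\tau=T$, the term $\bar\Phi_\ep(T,\mu)$ is zero or comparable to a rational power of $\ep$.

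In view of (\ref{up}), $\rho(\ep)+\ep$ is comparable either to $\ep\log(1/\ep)$ or to $\ep^\alpha$ with a rational $\alpha\in[1/(2n),1]$.

\emph{Step 2: which order occurs.} On $I_0$, all chains in $\cS$ of positive length are saturated, and their weights are $\ep^{-(2j+1)/(2r_i)}$, with $(2j+1)/(2r_i)<1$. The free weights $\ep^{-1}\tau^{2k_{ij}-1}$ come first, in increasing order of depth. So the basis starts with a basis of $\cN_n$ whose vectors of depth at most $k$ span $\cN_k$, for each $k$. Every other kept vector has $1/g\ge\ep^{1-1/(2n)}$.

If (b) fails, the first sum in (\ref{Phi}) makes the integral $\gtrsim\ep^{1-1/(2n)}$. If (b) holds, that sum vanishes and $\lambda=\ell(\tau)$ for all $\tau$ and $\ep$. If in addition $\Range\ell(\tau)\not\subseteq\cN_n$ for some $\tau$, then (\ref{greedy}) gives the same lower bound, and (c$'$) fails by analyticity. The same argument at $\tau=T$ shows that $\bar\Phi_\ep(T,\mu)\lesssim\ep$ if (a) holds, and $\bar\Phi_\ep(T,\mu)\gtrsim\ep^{1-1/(2n)}$ if it fails. All these failures lead to the third case of the lemma.

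It remains to consider the case in which (a) and (b) hold and $\Range\ell(\tau)\subseteq\cN_n$ for all $\tau$. Write $\ell=\sum\gamma\,\ell_\gamma$ in the above basis of $\cN_n$, let $k_\gamma$ be the depths, and put
\begin{equation}\label{h0}
h_0(\tau)=\sum_\gamma|\ell_\gamma(\tau)|^2\tau^{1-2k_\gamma}.
\end{equation}
By (\ref{greedy}), the integrand in (\ref{rho2}) is comparable to $\ep h_0$ on $I_0$. By (\ref{var}), it is at most $\min(\ep h_0,|\ell|^2)$ on all of $(0,T]$.

Condition (c) says that each $\ell_\gamma$ vanishes at $0$ to order at least $k_\gamma$, and (c$'$) says the same with $k_\gamma-1$. If (c) holds, $h_0$ is bounded and the integral is $\lesssim\ep$. If (c$'$) holds and (c) fails, then $h_0\asymp1/\tau$ near $0$. Integration over $I_0$ gives the lower bound $\ep\log(1/\ep)$, and splitting at $\tau=\ep$ gives the matching upper bound. If (c$'$) fails, then $h_0\gtrsim\tau^{-3}$ near $0$, and the integral over $I_0$ is $\gtrsim\ep^{1-2\theta_1}$. By Step 1 this is again the third case. \hfill$\blacksquare$

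We can now state the explicit solution.

\begin{theorem}\label{t2}
Under (A), Problem (LQG) is solvable if and only if (a), (b) and (c) hold. In this case an optimal controller is
\begin{equation}\label{ctrl}
u(t)=\bar K^\circ(t)\bar x(t)+K^\circ(t)[\hat x(t)-\bar x(t)],\qquad \dot{\bar x}=(A+B\bar K^\circ)\bar x,\quad\bar x(0)=\mu .
\end{equation}
The gains are given by (\ref{gain}), through the Riccati equation (\ref{ric}) for the two terminal weights $H$ and $\bar H$. They do not depend on $C,D,G,\mu,\Sigma_0$. The closed loop has a unique solution on $[0,T)$, and it extends continuously to $T$.
\end{theorem}
\emph{Proof.} ``Necessity'' If the problem is solvable, then $\rho(\ep)\lesssim\ep$ by Lemma \ref{l1}. Lemma \ref{l7} gives (a), (b) and (c).

``Sufficiency'' The gains are locally bounded on $[0,T)$, so the linear closed loop has a unique solution there. In it, $u$ is given by (\ref{ker}), where $\bar u$ is generated by $\bar K^\circ$ from $(0,\mu)$ and $U(\cdot,s)$ is generated by $K^\circ$ from $(s,L(s))$. By (a) and Lemma \ref{l4}, $\bar u$ is square integrable and minimizes $\bar J_d(0,\mu;\cdot)$.

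By (c) and analyticity, $\Range\ell(\tau)\subseteq\cN_n$ for all $\tau$. Together with (b), this allows us to apply Lemma \ref{l4} to every column of $L(s)$. So $U(\cdot,s)$ is optimal for every $s<T$, and (\ref{gram}) gives
\[
\|U(\cdot,s)\|^2\lesssim1+h_0(T-s)\lesssim1 .
\]
Thus $u\in\mathcal U$, and the state extends continuously to $T$. By (\ref{kercost}) and the formula for $J^*$ in Theorem \ref{t1}, $J(u)=J^*$. \hfill$\blacksquare$

\begin{remark}\label{r2}
The classical cost can be solvable with $R=0$, $Q>0$ and nondegenerate noises. Take
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad
DD'=\Sigma_0=\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\quad C=[1\ \ 3],\quad G=1,
\]
with $Q=I$, $R=0$, $H=\diag(1,0)$ and $H_1=0$. Then $\Sigma\equiv\Sigma_0$ and $L=(-1,1)'$. In the normal form, $a=x_1$, $e=x_2$, $\Pi\equiv1$, $p=0$ and $Mx=x_1+x_2$. So (b) and (c) hold, and the problem is solvable if and only if $\mu_1+\mu_2=0$.
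\end{remark}

\begin{remark}\label{r3}
For the cost of \cite{XZ} we have $H=0$ and $p=0$. Under (A), solvability then reduces to (a) and (b), and $K^\circ=K_0$.

In \cite[Theorem 2]{XZ}, $P$ solves the Riccati equation formed with $R^\dag$ and with terminal value $H_1$. The condition there asks for a second solution $P+P_1$ of that equation such that $(P+P_1)B(I-R^\dag R)=0$ and $P_1(T)E\hat x(T)=0$ can be achieved. The weighted part of the controller is $-R^\dag B'(P+P_1)\hat x$. Three examples, all with $H=0$, show why our statements differ.
\begin{enumerate}
\item The condition is not sufficient for time-varying data. Let $n=m=1$, $T=2$, $A=R=H_1=0$, $B=\mathbf 1_{[0,1)}$, $Q=\mathbf 1_{[1,2]}$ and $C=D=G=\Sigma_0=1$. The condition holds with $P=\min(1,2-t)$ and $P_1=-1$. But $L=1$ and $W(s,1)=1/(1-s)$ for $s<1$, so (\ref{crit}) fails.
\item It is not necessary at a prescribed initial law. Let $A=0$, $B=(1,0)'$, $C=(0,1)$, $Q=D=\Sigma_0=I$, $G=1$, $R=0$, $H_1=0$ and $\mu=0$. Then $L=(0,1)'$ and $u=0$ is optimal. But $\dot P+\dot P_1=-I$, which rules out $(P+P_1)B\equiv0$.
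\item The controller need not be optimal, even for constant data. Let $n=m=2$, $A=Q=0$, $B=C=D=G=\Sigma_0=H_1=I$, $R=\diag(1,0)$ and $\mu=(1,0)'$. The condition holds with $P_1=\diag(0,-1)$, and the first input becomes $-\hat x_1(t)/(1+T-t)$. This input has positive variance for $t>0$. Replacing it by its mean leaves $Ex(T)$ unchanged and strictly lowers the cost.
\end{enumerate}
The last example shows why the mean and the fluctuation need different gains in (\ref{sep}) and (\ref{ctrl}).
\end{remark}

We next measure how far an unsolvable problem is from being solvable. Following the deterministic idea of \cite{GS}, let
\[
\cE(\delta)=\inf\{\|u\|^2:\ u\in\mathcal U,\ J(u)\le J^*+\delta\}.
\]

\begin{theorem}\label{t3}
Under (A), exactly one of the following holds as $\delta\downarrow0$.
\begin{enumerate}
\item Conditions (a), (b), (c) hold, and $\cE(\delta)$ is bounded.
\item Conditions (a), (b), (c$'$) hold, (c) fails, and $\cE(\delta)\asymp\log(1/\delta)$.
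\item One of (a), (b), (c$'$) fails, and $\cE(\delta)\asymp\delta^{-\kappa}$ for a rational $\kappa\in(0,2n-1]$.
\end{enumerate}
In the last two cases, the order is attained by the controllers $u_\ep$ in (\ref{ueps}). The bound $2n-1$ is sharp for every $n$.
\end{theorem}
\emph{Proof.} The first case follows from Theorem \ref{t2}. In the other cases $\rho(\ep)/\ep\to\infty$, so Lemma \ref{l7} gives the order of $\rho$ itself. The function $\rho$ is positive, nondecreasing and concave, and tends to zero with $\ep$. For small $\delta$ we can therefore choose $\ep_1,\ep_2$, tending to zero with $\delta$, such that $\rho(\ep_1)=\delta$ and $\rho(\ep_2)=2\delta$.

The control $u_{\ep_1}$ satisfies $J(u_{\ep_1})-J^*+\ep_1\|u_{\ep_1}\|^2=\delta$. Any $u$ with $J(u)\le J^*+\delta$ satisfies $2\delta=\rho(\ep_2)\le\delta+\ep_2\|u\|^2$. Hence
\[
\delta/\ep_2\le\cE(\delta)\le\|u_{\ep_1}\|^2\le\delta/\ep_1 .
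\]
If $\rho\asymp\ep\log(1/\ep)$, both bounds are comparable to $\log(1/\delta)$. If $\rho\asymp\ep^\alpha$, both are comparable to $\delta^{-\kappa}$ with $\kappa=1/\alpha-1\in(0,2n-1]$.

For sharpness, take a chain of $n$ integrators with running cost $x_1^2$, no terminal cost and $\mu=(1,0,\dots,0)'$. Then $\bar\Phi_\ep(T,\mu)=\ep^{1/(2n)}$ for small $\ep$, so $\kappa=2n-1$. \hfill$\blacksquare$

Finally, we describe the dependence on the horizon.

\begin{theorem}\label{t4}
Let all coefficients be constant, and fix $H,H_1,\mu,\Sigma_0$. Then either Problem (LQG) is solvable for every $T>0$, or it is solvable for only finitely many $T$ in each bounded interval. There is a system with $n=2$ and the classical cost for which the solvable horizons are exactly $\pi,2\pi,3\pi,\dots$.
\end{theorem}
\emph{Proof.} By Lemma \ref{l3}, the normal form has constant coefficients, so (\ref{ric}) is autonomous. Hence $M,\Lambda,\bar M,\bar\Lambda$ depend only on $\tau=T-t$ and are analytic for $\tau\ge0$. The spaces $\cN_k,\bar\cN_k$ do not depend on $T$, and $L$ is analytic on $[0,\infty)$. Condition (b) holds if and only if all Taylor coefficients of $M(T-\tau)L(T-\tau)$ at $\tau=0$ vanish. These coefficients, the $\ell_j$, and the vectors in (a) are analytic functions of $T\in[0,\infty)$. By Theorem \ref{t2}, the solvable horizons are the common positive zeros of a family of analytic functions on $[0,\infty)$. This proves the dichotomy.

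For the last claim, take
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1+u,\qquad dy=x_1dt+dv,\qquad x(0)\sim N(0,I),\qquad J=E[x_2^2(T)].
\]
There is one free chain of length two, with $\Gamma=(0,1)$ and $\cN_1=\mathbb R$. So (a), (b) and (c$'$) hold, and (c) reduces to $\ell_0=\Sigma_{21}(T)=0$. Since $D=0$,
\[
\Sigma^{-1}(T)=I+\int_0^T\begin{bmatrix}\cos^2t&-\sin t\cos t\\-\sin t\cos t&\sin^2t\end{bmatrix}dt .
\]
The off-diagonal entry is $-\frac12\sin^2T$. Thus the problem is solvable exactly when $\sin T=0$. \hfill$\blacksquare$

\section{Conclusions}\label{s5}

We have characterized the solvability of the irregular output feedback LQ problem at a given Gaussian initial law, with nondegenerate measurement noise and with both the classical and the mean terminal cost. Whenever an optimal control exists, the one of least energy obeys a separation principle with two gains, one for the mean and one for the fluctuation of the estimate. For constant coefficients, and more generally under Assumption (A), the criterion and the controller are explicit, and the energy needed to approach an unattained infimum grows logarithmically or as a rational power. Outside Assumption (A), our criterion is stated through the limits (\ref{VW}), and no classification of growth rates is claimed.

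\end{document}
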